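# On Selection Bias with Unknown Covariance: Two Gaussian Replicates Reach the Rank Oracle under Weak Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

High-throughput studies often estimate thousands of effects from too few replicates to learn their variances or correlations. Simon and Simon defined a rank-by-rank selection bias, and an oracle that removes it, which make sense in any such model. We ask whether this oracle can be reached. Consider $p$ jointly Gaussian estimates with variances at most one, a correlation matrix with eigenvalues in $[\tau,\kappa]$, and means covered by $K$ unit intervals. We give an estimator that needs only two replicates and whose total risk exceeds the oracle's by at most $C\kappa K(\tau^{-1}\log p)^C$. It is told only $\tau$ and the variance bound, and the variances may be arbitrarily unequal. For small $\tau$, $\kappa\ge2$ and $K\ge3$, every estimator has worst-case regret at least $c\min(\kappa K,p)$, even if the covariance is known. The empirical Bayes oracle that also uses the sample variances is polynomially harder to reach. For independent features with means in $[0,2]$, variances at most one, and a fixed number $n\ge2$ of replicates, its minimax regret is $p^{1/n}$ up to logarithms.

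## 1 Introduction

When many effects are estimated at once, the largest estimates are usually too large. The standard remedies descend from Robbins (1951) and Stein (1956), and include the Tweedie correction of Efron (2011). Their theory mostly assumes independent estimates with known variances. An expression experiment run in duplicate satisfies neither assumption.

Simon and Simon (2013) proposed a formulation that needs neither. They defined the bias of the $k$-th ranked estimate and showed that an oracle subtracting these biases improves on the naive estimates. They suggested approximating the oracle by a bootstrap, and argued that a main advantage over empirical Bayes would be in problems with nuisance parameters and dependence. Tan, Simon and Witten (2014) supported this with simulations for correlated features. Neither paper shows that any procedure reaches the oracle.

Related guarantees cover parts of the problem. For independent estimates with unit variance, Brown and Greenshtein (2009) and Jiang and Zhang (2009) match the best correction that is a function of the estimate. Jiang and Zhang's total regret is polylogarithmic for bounded means. Jiang (2020) allows unequal known variances bounded away from zero. Han and Zhang (2026) treat correlated estimates with known marginal variances, and introduce $p/\kappa$ as the effective sample size. Chen, Deb and Ignatiadis (2026) include consistency results, without explicit rates, for estimated standard errors and weak dependence. For independent features with replicates, Gu and Koenker (2017) estimate a joint prior for means and variances. In the same setting, Ignatiadis et al. (2023) compete with the Bayes rule that sees one replicate fewer.

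In this paper we treat the whole Gaussian covariance matrix as a nuisance parameter. We show that, when the correlation matrix has its smallest eigenvalue bounded below, two replicates suffice to reach the oracle. Up to logarithms, the worst-case regret is the same as if the covariance were known. We know of no earlier near-parametric bound with a fixed number of replicates and arbitrarily unequal unknown variances, even for independent features.

We also find the minimax regret, up to logarithms, against the natural empirical Bayes oracle for independent features. It grows as a power of $p$. Nuisance parameters therefore do separate the two approaches.

## 2 Selection Bias

We observe independent replicates $X_1,\dots,X_n\sim N(\mu,n\Sigma)$ in $\mathbb R^p$, with $p\ge3$. The naive estimate is their average,
$$z=\mu+\epsilon,\qquad \epsilon\sim N(0,\Sigma).$$
When $n\ge2$, the contrast $y=(X_1-X_2)/\sqrt{2n}$ is an independent copy of $\epsilon$.

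Write $\sigma_i^2=\Sigma_{ii}$ and let $\Gamma$ be the correlation matrix. We assume that an upper bound on the variances is known, and take it as our unit. For a positive integer $K$, let $\Theta(\tau,\kappa,K)$ be the set of $(\mu,\Sigma)$ such that

- $0<\sigma_i\le1$ for every $i$;
- $\tau I\preceq\Gamma\preceq\kappa I$;
- the $\mu_i$ lie in a union of $K$ intervals of length one.

The intervals may be anywhere, so separated clusters and a few huge effects are allowed.

Let $i(k)$ be the index of the $k$-th order statistic of $z$, and let $k(i)$ be the rank of $z_i$. Simon and Simon's bias is
$$\beta_k=\mathrm E\,[z_{(k)}-\mu_{i(k)}].$$
Their oracle estimates $\mu_{i(k)}$ by $z_{(k)}-\beta_k$. It is the best correction that depends on rank alone, and its risk is
$$R_{\rm rank}=\min_{c\in\mathbb R^p}\sum_i\mathrm E\,(\epsilon_i-c_{k(i)})^2=\operatorname{tr}\Sigma-\sum_k\beta_k^2 .$$
We also consider oracles that use the value of $z_i$, alone or together with its rank:
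$$R_{\rm value}=\inf_g\sum_i\mathrm E\,\big(\epsilon_i-g(z_i)\big)^2,\qquad R_*=\inf_c\sum_i\mathrm E\,\big(\epsilon_i-c(k(i),z_i)\big)^2 .$$
Clearly $R_*\le\min(R_{\rm rank},R_{\rm value})$. The *regret* of an estimator against an oracle is $\mathrm E\|\hat\mu-\mu\|^2$ minus the oracle's risk.

### 2.1 Two Simple Examples

The first-order bootstrap does not reach the oracle, even when $\mu=0$ and $\Sigma=I$ is known. It ranks $z+\epsilon^*$, where $\epsilon^*$ is fresh noise, and records the entry of $\epsilon^*$ at rank $k$. By symmetry this entry has expectation $\frac12\mathrm E(z+\epsilon^*)_{(k)}=\beta_k/\sqrt2$. The bootstrap risk is therefore at least $(1-2^{-1/2})^2\|\beta\|^2$, or about $0.086p$, while $R_{\rm rank}=o(p)$.

Unequal variances add a different difficulty. If $f_i$ is the density of $z_i$, the best correction by value is
$$b(x)=\frac{\sum_i(x-\mu_i)f_i(x)}{\sum_if_i(x)} .$$
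Suppose half the features have $\sigma_i=1$ and the rest have $\sigma_i=\delta\ll1$. Wherever the precise features cluster, $b$ drops toward zero. So $b$ can vary by order one over distances of order $\delta$, with up to order $1/\delta$ separate bumps. We have no lower bound on $\delta$, and hence no uniform smoothness to exploit.

### 2.2 Estimating the Bias

For smooth $g$, the identity of Stein (1981) gives $\mathrm E[\epsilon_ig(z_i)]=\mathrm E[y_i^2g'(z_i)]$, whatever $\Sigma$ is. Hence $\sum_i\{g(z_i)^2-2y_i^2g'(z_i)\}$ is unbiased for the change in risk from subtracting $g$. Minimizing such criteria is a familiar idea; see Ghosh et al. (2025) for known variances. Our modification is to leave $g$ rough, and to let each feature see it at a resolution set by its own $|y_i|$.

Put
$$L=\lceil100\log p\rceil,\qquad B=\sqrt L,\qquad h=c_0\sqrt\tau/L,$$
where $c_0$ is a small absolute constant fixed in Lemma 5.1. A *level* is a power of two $r$ with $p^{-2}\le r\le B$. The *cells* of level $r$ are the intervals $[jhr,(j+1)hr)$, $j\in\mathbb Z$. Feature $i$ is *active at level $r$* if $r\le|y_i|<2r$. In that case $I_i$ denotes the cell of level $r$ containing $z_i$.

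On a cell $I$ use the inner product $\langle f,g\rangle_I=|I|^{-1}\int_Ifg$, with norm $\|\cdot\|_I$. Let $P_{I,d}$, $d\ge0$, be the orthonormal Legendre polynomials, and let $g_{I,d}=\langle g,P_{I,d}\rangle_I$. With $t_d=\min(1,2^{d-L})$, define a smoother, a penalty and a surrogate derivative:
$$S_Ig=\sum_{d<L}(1-t_d)g_{I,d}P_{I,d},\qquad \operatorname{pen}_I(g)=\sum_{d\ge0}t_dg_{I,d}^2,\qquad \partial_Ig=-\sum_{d<L}\langle g,P_{I,d}'\rangle_IP_{I,d}.$$
Write $g_i=S_{I_i}g(z_i)$ for active features, and $g_i=0$ for the others. The estimator has two steps.

1. Over measurable $g$ with $\|g\|_\infty\le B$, find a minimizer $\hat g$ of
$$\hat R(g)=\sum_{i\text{ active}}\Big\{g_i^2+\tfrac12\operatorname{pen}_{I_i}(g)-2y_i^2\,\partial_{I_i}g(z_i)\Big\}.$$
2. Report $\hat\mu_i=z_i-\hat g_i$.

The first step is a convex quadratic problem. A minimizer exists by weak compactness, and the fitted values $\hat g_i$ are unique by strict convexity. Neither $\kappa$ nor $K$ is used.

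### 2.3 Reaching the Oracle

**Theorem 2.1.** *There is an absolute constant $C$ such that, for $n\ge2$, $\tau\in(0,1]$ and every $(\mu,\Sigma)\in\Theta(\tau,\kappa,K)$,*
$$\mathrm E\|\hat\mu-\mu\|^2\le R_*+C\kappa K\Big(\frac{\log p}{\tau}\Big)^C .$$
*In particular, the bound holds with $R_{\rm rank}$ in place of $R_*$. If the condition $\Gamma\succeq\tau I$ is dropped, the bound still holds with $R_{\rm value}$ in place of $R_*$.*

The remainder is a total over all $p$ features, while the oracle's gain $\|\beta\|^2$ can be of order $p$. The next theorem shows that the factor $\kappa K$ and the second replicate are both needed.

**Theorem 2.2.**

*(a) There are absolute constants $c,\tau_0>0$ with the following property. Let $\tau\le\tau_0$, $\kappa\ge2$, $K\ge3$ and $n\ge1$. Every estimator $\check\mu$, even one that is given $\Sigma$, satisfies*
$$\sup_{\Theta(\tau,\kappa,K)}\big\{\mathrm E\|\check\mu-\mu\|^2-R_{\rm rank}\big\}\ge c\min(\kappa K,p).$$

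*(b) If $n=1$, $\Sigma$ is unknown and $K\ge4\sqrt{\log p}$, then the same supremum over $\Theta(1,1,K)$ is at least $(\frac14-o(1))p$.*

The naive estimate has regret at most $p$. So for fixed $\tau\le\tau_0$, $\kappa\ge2$, $K\ge3$ and $n\ge2$, the minimax regret is $\min(\kappa K,p)$ up to logarithms. In particular, when $\kappa$ is of order $p$, no method reaches the oracle uniformly over this class. The proofs are in the appendix.

## 3 Empirical Bayes

An empirical Bayesian would put a prior on the pairs $(\mu_i,\sigma_i)$ and condition on $(z_i,s_i)$, where
$$s_i^2=\frac1n\sum_{j=1}^n(X_{ji}-z_i)^2\sim\sigma_i^2\chi^2_{n-1}.$$
The best prior for this purpose is the empirical distribution of the pairs. Its Bayes rule has risk
$$R_{\rm EB}=\inf_g\sum_i\mathrm E\,\big(\epsilon_i-g(z_i,s_i)\big)^2 .$$

**Theorem 3.1.** *Fix $n\ge2$. Let $\Theta_0$ be the set of $(\mu,\Sigma)$ with $\mu\in[0,2]^p$, $\Sigma$ diagonal and $0<\sigma_i\le1$. There are constants $c_n,C_n>0$ such that, for all large $p$,*
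$$c_n\,p^{1/n}\le\inf_{\check\mu}\sup_{\Theta_0}\big\{\mathrm E\|\check\mu-\mu\|^2-R_{\rm EB}\big\}\le C_n\,p^{1/n}(\log p)^{C_n}.$$

### 3.1 Why the Rates Differ

On $\Theta_0$, Theorem 2.1 gives polylogarithmic regret against the rank oracle. With duplicates, regret of order $\sqrt p$ against the empirical Bayes oracle is unavoidable.

The gap comes from noisy features whose replicates happen to agree. About $p\delta^{n-1}$ of them have $s_i\le\delta$, and they look like precise features. The empirical Bayes oracle can tell the two kinds apart, because it knows where the precise means are. At $\delta\approx p^{-1/n}$ there is about one impostor in each window of width $\delta$, and the data cannot reveal those locations.

The value oracle must treat all features in a window alike. Fine detail in its correction is thus paid for by every noisy feature in the window. Our penalty imposes a comparable cost, and as a result estimation in a cell costs only an amount proportional to the cell's length.

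## 4 Discussion

The frequentist definition of selection bias was meant to carry over to problems with nuisance parameters and dependence. For Gaussian data we have shown that its oracle can be reached with two replicates under weak dependence, at a nearly optimal rate.

Several questions remain open. We rank sample means, so our results do not cover ranking by $t$-statistics or Simon and Simon's $\rho^2$ example. We do not know whether the lower eigenvalue bound $\tau$ is needed to compete with ranks. Theorem 2.2(a) is a worst-case statement, and particular strongly correlated models may be easier. Finally, our tuning constants were chosen for the proofs. We have not optimized the logarithms or studied the estimator numerically.

## 5 Appendix

We write $a\lesssim b$, or $a=\tilde O(b)$, when $|a|\le C(L/\tau)^Cb$ for an absolute constant $C$. There are at most $L$ levels, and every cell has length at most one. A standard normal exceeds $B$ in absolute value with probability at most $2p^{-50}$.

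We have $|P_{I,d}|\le\sqrt{2d+1}$ on $I$. Markov's inequality for polynomials gives $|P_{I,d}'|\le2d^2\sqrt{2d+1}/|I|$. Therefore
$$|S_Ig|\le L\|g\|_I,\qquad|\partial_Ig|\le2L^4\|g\|_I/|I|.\tag{1}$$

Dependence enters through Theorem 1 of Chen, Dafnis and Paouris (2015). Suppose centered jointly Gaussian vectors $Y_i$ have covariance $T\preceq\kappa\operatorname{diag}(T_{11},\dots,T_{pp})$. Then $\mathrm E\prod_iG_i(Y_i)\le\prod_i(\mathrm E\,G_i(Y_i)^\kappa)^{1/\kappa}$ for nonnegative $G_i$.

Apply this with $Y_i=(\epsilon_i,y_i)$ and $G_i=e^{\lambda\psi_i}$, where the $\psi_i(Y_i)$ are centered and bounded by $a$. Let $v=\sum_i\operatorname{var}\psi_i$. Expanding at $\lambda=0$, and using the usual proof of Bernstein's inequality, we get
$$\operatorname{var}\sum_i\psi_i\le\kappa v,\qquad \mathrm P\Big(\Big|\sum_i\psi_i\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2\kappa(v+at/3)}\Big).\tag{2}$$

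### 5.1 Smoothing within a Cell

Part (ii) of the first lemma says that smoothing saves enough to pay the penalty, however rough $g$ is. It is an elementary inequality of Gårding type, and it is the reason for the geometric weights $t_d$.

**Lemma 5.1.** *Let $c_0$ be small enough. Let $\varphi$ be the $N(m,\varsigma^2)$ density, and suppose $|I|\le c_0\varsigma/B$ and $\operatorname{dist}(m,I)\le B\varsigma$. Put $w=\varphi/\langle\varphi,1\rangle_I$. For every bounded $g$ and affine $\ell$:*

*(i) $\frac12\le w\le2$ on $I$;*

*(ii) $\langle w,(S_Ig)^2\rangle_I+\frac12\operatorname{pen}_I(g)\le\langle w,g^2\rangle_I$;*

*(iii) $|\langle w\ell,\,g-S_Ig\rangle_I|\le C2^{-L}\|g\|_I\sup_I|\ell|$;*

*(iv) $|\langle w,\partial_Ig\rangle_I+\langle w',g\rangle_I|\le C2^{-L}\|g\|_I/|I|$.*

*Proof.* Map $I$ affinely onto $v\in[-1,1]$. Then $w$ is proportional to $e^{-av-bv^2}$, with $|a|\le c_0$ and $0\le b\le c_0^2$. This function is bounded by $e^2$ on the complex disc $|v|\le1/c_0$. Let $\gamma=1/100$. By Cauchy's estimates, if $c_0$ is small then $|w-1|\le\gamma$ on $I$, and for every $j\ge0$ some polynomial of degree at most $j$ is uniformly within $\gamma^{j+1}$ of $w$. This gives (i).

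Drop the subscript $I$, and let $M_{de}=\langle wP_d,P_e\rangle$. Then $M_{dd}\ge1-\gamma$. For $d\ne e$ we have $|M_{de}|\le\gamma^{|d-e|}$, because subtracting from $w$ a polynomial of degree below $|d-e|$ does not change $M_{de}$. Now
$$\langle w,g^2\rangle-\langle w,(Sg)^2\rangle=\sum_{d,e}M_{de}\,(t_d+t_e-t_dt_e)\,g_dg_e .$$
The diagonal terms sum to at least $0.99\operatorname{pen}(g)$. Off the diagonal,
$$0\le t_d+t_e-t_dt_e\le2\cdot2^{|d-e|/2}\sqrt{t_dt_e}.$$
So those terms total at most $4\sum_{j\ge1}(\sqrt2\gamma)^j\operatorname{pen}(g)\le0.06\operatorname{pen}(g)$ in absolute value. This proves (ii).

The $d$-th coefficient of $w\ell$ is at most $C\gamma^d\sup|\ell|$, and that of $g-Sg$ is at most $2^{d-L}\|g\|$. Summing their products gives (iii).

Finally, the expression in (iv) equals $\langle g,\sum_{d\ge L}w_dP_d'\rangle$, and $|w_d|\le\gamma^d$. The bound on $P_d'$ finishes the proof. ∎

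### 5.2 Competing with Any Function

Define the penalized loss
$$\mathcal L(g)=\sum_i(\epsilon_i-g_i)^2+\frac12\sum_{i\text{ active}}\operatorname{pen}_{I_i}(g).$$

**Lemma 5.2.** *For every random function $g$ with $\|g\|_\infty\le B$,*
$$\mathrm E\|\hat\mu-\mu\|^2\le\mathrm E\,\mathcal L(g)+\tilde O(\kappa K).$$
*This does not require $\Gamma\succeq\tau I$.*

*Proof.* Let
$$Q(u)=\sum_{i\text{ active}}\big\{u_i^2+\tfrac12\operatorname{pen}_{I_i}(u)\big\},\qquad\Delta(u)=\sum_{i\text{ active}}\big\{y_i^2\partial_{I_i}u(z_i)-\epsilon_iu_i\big\}.$$
Then $\mathcal L=\|\epsilon\|^2+\hat R+2\Delta$. The function $\hat g$ minimizes a quadratic over a convex set, so $\hat R(g)\ge\hat R(\hat g)+Q(\hat g-g)$. Hence
$$\|\hat\mu-\mu\|^2\le\mathcal L(\hat g)\le\mathcal L(g)+\sup_{\|u\|_\infty\le2B}\{2\Delta(u)-Q(u)\}.\tag{3}$$

By (1), the left side of (3) is always at most $2\|\epsilon\|^2+2pB^2L^2$. Also $\mathcal L(g)\ge0$. We may therefore discard events of probability $\lesssim p^{-10}$. In particular, we work on the event that $|\epsilon_i|,|y_i|\le B\sigma_i$ for all $i$.

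For a cell $I$ of level $r$, write $i\sim I$ if
$$\sigma_i\ge2p^{-2},\qquad r\le B\sigma_i,\qquad\operatorname{dist}(\mu_i,I)\le B\sigma_i .$$
This relation is deterministic. When it holds, Lemma 5.1 applies to $f_i$ on $I$.

On our event, (1) shows that the $i$-th term of $\Delta(u)$ is $\tilde O(\sigma_i)$. So the features with $\sigma_i<2p^{-2}$ contribute $\tilde O(1)$. The others contribute
$$\Delta^\circ(u)=\sum_I\sum_{d<L}u_{I,d}W_{I,d},\qquad W_{I,d}=\sum_{i\sim I}1\{I_i=I\}\big\{y_i^2\partial_IP_{I,d}(z_i)-\epsilon_iS_IP_{I,d}(z_i)\big\}.$$
We use this formula to define $\Delta^\circ$ on the whole sample space. The $i$-th summand of $W_{I,d}$ is always $\tilde O(\sigma_i)$, so (2) gives
$$\operatorname{var}W_{I,d}\lesssim\kappa\sum_{i\sim I}\sigma_i^2\,\mathrm P(I_i=I).\tag{4}$$

*Step 1: $\Delta^\circ$ is nearly centered.* Fix $u$, and fix $i$ with $\sigma_i\ge2p^{-2}$. Let $E_i$ be the event that $i$ is active at a level at most $B\sigma_i$. Condition on $y_i$, on this event. By Lemma 5.1(iii) and (iv), and because $(x-\mu_i)f_i=-\sigma_i^2f_i'$, feature $i$ contributes
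$$(\sigma_i^2-y_i^2)\int f_i'u+\tilde O(p^{-2})$$
in expectation. The error term includes the Gaussian tails beyond $B\sigma_i$.

The variable $\sigma_i^2-y_i^2$ has mean zero, and $E_i$ contains $\{2p^{-2}\le|y_i|\le B\sigma_i\}$. Hence $\mathrm E[(\sigma_i^2-y_i^2)1_{E_i}]=\tilde O(\sigma_ip^{-2})$. Also $|\int f_i'u|\le2B/\sigma_i$. Summing over $i$,
$$\sup_{\|u\|_\infty\le2B}\Big|\sum_{I,d}u_{I,d}\,\mathrm EW_{I,d}\Big|\lesssim1.\tag{5}$$

*Step 2: a lower bound on $Q$.* Let $n_I=\sum_{i\sim I}\mathrm P(I_i=I)$, and call $I$ *heavy* if $n_I\ge140\kappa L^5$. There are at most $p$ heavy cells. For each of them, consider the $L\times L$ matrix
$$G_{de}=\sum_{i\sim I}1\{I_i=I\}P_{I,d}(z_i)P_{I,e}(z_i).$$
By Lemma 5.1(i), the eigenvalues of $\mathrm EG$ are at least $n_I/2$. The summands are bounded by $2L$. By (2), each entry is within $n_I/(4L)$ of its mean, except with probability $2e^{-L}$. So outside a negligible event, every such $G$ has eigenvalues at least $n_I/4$.

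In particular, the cell then holds at least $G_{00}\ge n_I/4$ features. Since $(1-t)^2+t/2\ge7/16$, we obtain, for all $u$,
$$Q(u)\ge\frac1{10}\sum_{I\text{ heavy}}n_I\|u\|_I^2=\frac1{10}\int u^2\rho,\qquad\rho(x)=\sum_{I\text{ heavy},\ I\ni x}\frac{n_I}{|I|}.\tag{6}$$

*Step 3: small cells have small variance.* We claim that for every cell $I$ and every $x\in I$,
$$\sum_{i\sim I}\sigma_i^2\,\mathrm P(I_i=I)\lesssim|I|^2\,\big(\rho(x)+\kappa\big).\tag{7}$$
If $I$ has level $r$ and $i\sim I$, then $\mathrm P(I_i=I)\le(r/\sigma_i)\cdot2|I|f_i(x)$. So the left side of (7) is at most $(2/h)|I|^2\sum_{i\sim I}\sigma_if_i(x)$.

In this last sum, the terms with $|x-\mu_i|>B\sigma_i$ total at most one. For any other $i$, let $I'$ be the cell containing $x$ at the level $r'$ with $r'\le\sigma_i<2r'$. Then $i\sim I'$. Feature $i$ is active at level $r'$ with probability bounded below, so $\mathrm P(I_i=I')\ge ch\sigma_if_i(x)$. Therefore
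$$\sum_{i\sim I}\sigma_if_i(x)\lesssim1+\sum_{I'\ni x}n_{I'}\lesssim\kappa+\rho(x),$$
where the last step separates the heavy cells from the others. This proves (7).

*Step 4: summing over cells.* Let $\mathcal X$ be the set of points within $B+1$ of some $\mu_i$. It has length $\lesssim K$, and it contains every cell with some $i\sim I$. The sums below run over those cells. Put $M_I=|I|\inf_I(\rho+\kappa)$. By (6),
$$\sum_IM_I\|u\|_I^2\le L\int_{\mathcal X}u^2(\rho+\kappa)\le10L\,Q(u)+\tilde O(\kappa K).$$
Combining this with (5) and the inequality $2ab\le\lambda a^2+b^2/\lambda$ gives, for all $u$,
$$2\Delta^\circ(u)-Q(u)\le10L\sum_{I,d}\frac{(W_{I,d}-\mathrm EW_{I,d})^2}{M_I}+\tilde O(\kappa K).$$
By (4) and (7), the sum on the right has expectation $\lesssim\kappa\sum_I|I|\lesssim\kappa K$. Substituting in (3) completes the proof. ∎

### 5.3 Ranks Add Little to Values

The next lemma is in the spirit of the comparisons between simple and permutation-equivariant oracles by Hannan and Robbins (1955) and Greenshtein and Ritov (2009). It allows arbitrary densities.

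**Lemma 5.3.** *Let $z_1,\dots,z_p$ be independent with finite variances, densities $\varphi_i$ and distribution functions $F_i$. Let $\epsilon_i=z_i-\mu_i$ for any constants $\mu_i$. Put*
$$b(x)=\frac{\sum_i(x-\mu_i)\varphi_i(x)}{\sum_i\varphi_i(x)},\qquad V(x)=\sum_i\min\{F_i(x),1-F_i(x)\}.$$
*Then for every function $c$,*
$$\sum_i\mathrm E\big(\epsilon_i-b(z_i)\big)^2\le\sum_i\mathrm E\big(\epsilon_i-c(k(i),z_i)\big)^2+C\int\frac{\sum_i(x-\mu_i)^2\varphi_i(x)}{1+V(x)}\,dx .$$

*Proof.* Fix $x$. Let $q_i$ be the law of $k(i)$ given $z_i=x$, let $\bar q=\sum_i\varphi_iq_i/\sum_i\varphi_i$, and let $e_i=x-\mu_i-b(x)$. Write $\chi(q,q')=\sum_k(q(k)-q'(k))^2/(q(k)+q'(k))$. This divergence is jointly convex.

Since $\sum_i\varphi_ie_i=0$, the best choice of $c(\cdot,x)$ improves on $b(x)$ by
$$\sum_k\frac{\big(\sum_i\varphi_ie_i(q_i(k)-\bar q(k))\big)^2}{\bar q(k)\sum_i\varphi_i}\le2\sum_i\varphi_ie_i^2\,\chi(q_i,\bar q),$$
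by Cauchy–Schwarz. Also $\sum_i\varphi_ie_i^2\le\sum_i\varphi_i(x-\mu_i)^2$. By convexity, it remains to show that $\chi(q_i,q_j)\le C/(1+V)$ for $i\ne j$.

Let $Y=\sum_{l\ne i,j}1\{z_l<x\}$. Both $q_i$ and $q_j$ are mixtures of the laws of $Y+1$ and $Y+2$. So it suffices to bound $\chi$ between the laws of $Y$ and $Y+1$.

We use the standard device of extracting fair coins. The $l$-th indicator is a fair coin with probability $2\min(F_l,1-F_l)$, and is a constant otherwise. Let $T$ be the number of coins, so that $\mathrm ET\ge2V-2$. Given which indicators are coins, the divergence equals
$$2\,\mathrm E\Big(\frac{T+1-2\operatorname{Bin}(T+1,\frac12)}{T+1}\Big)^2=\frac2{T+1}.$$
Finally,
$$\mathrm E\frac1{T+1}=\int_0^1\mathrm E\,v^T\,dv\le\int_0^1e^{-(1-v)\mathrm ET}dv\le\min\Big(1,\frac1{\mathrm ET}\Big).$$
One more use of convexity finishes the proof. ∎

### 5.4 Proof of Theorem 2.1

Because $\Gamma\succeq\tau I$, we can write $\epsilon=\xi+\zeta$ with $\xi$, $\zeta$ and $y$ independent and Gaussian. Here the $\zeta_i$ are independent, with standard deviations $\varsigma_i=\sqrt\tau\sigma_i$. Given $\xi$, the $z_i$ are independent with $N(\mu_i+\xi_i,\varsigma_i^2)$ densities $\varphi_i$. Apply Lemma 5.3 conditionally on $\xi$, and call the resulting function $b_\xi$.

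Consider the remainder in that lemma. The terms with $|x-\mu_i|>B\sigma_i$ or $|x-\mu_i-\xi_i|>B\varsigma_i$ contribute $O(1)$ in expectation. For the other terms, the bound $\phi(v)\le(1+v)(1-\Phi(v))$ for $v\ge0$ gives
$$(x-\mu_i)^2\varphi_i(x)\le\frac{B^2(B+1)}{\sqrt\tau}\min\{F_i(x),1-F_i(x)\}.$$
Their contribution to the integrand is thus $\tilde O(1)$, and it vanishes outside $\mathcal X$.

Let $g$ be $b_\xi$ truncated to $[-B,B]$. Truncation cannot increase the $i$-th loss when $|\epsilon_i|\le B$, and otherwise the truncated loss is at most $4\epsilon_i^2$. Hence
$$\sum_i\mathrm E\big(\epsilon_i-g(z_i)\big)^2\le R_*+\tilde O(K).\tag{8}$$

Now condition on $\xi$ and $y$. Suppose $i$ is active at a level at most $B\sigma_i$. The cells of that level have length at most $c_0\varsigma_i/B$. For each such cell within $B\varsigma_i$ of $\mu_i+\xi_i$, Lemma 5.1(ii) and (iii) give
$$\int_I\varphi_i\big\{(x-\mu_i-S_Ig)^2+\tfrac12\operatorname{pen}_I(g)\big\}\le\int_I\varphi_i\big\{(x-\mu_i-g)^2+C2^{-L}B(1+|x-\mu_i|)\big\}.$$

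Two cases remain. In the first, $|\zeta_i|>B\varsigma_i$ or $|y_i|>B\sigma_i$, which has negligible probability. In the second, $i$ is inactive with $|y_i|<2p^{-2}$. This costs at most $\sigma_i^2\,\mathrm P(|y_i|<2p^{-2})\le2p^{-2}$. Summing over $i$,
$$\mathrm E\,\mathcal L(g)\le\sum_i\mathrm E\big(\epsilon_i-g(z_i)\big)^2+\tilde O(1).\tag{9}$$
Lemma 5.2, (8) and (9) prove the main claim.

For deterministic $g$, the proof of (9) uses only the marginal densities. It then applies to any $\Gamma$, with $\xi=0$ and $\varsigma_i=\sigma_i$. Taking $g$ to be the truncated value oracle proves the last claim. ∎

### 5.5 Proof of Theorem 2.2

*(a)* Let $m$ be the largest even integer at most $\min(\kappa,p)$. Let $l=\min(\lfloor(K-1)/2\rfloor,\lfloor p/m\rfloor)$, so that $lm\ge c\min(\kappa K,p)$. Fix $e\in\{\pm1\}^m$ with sum zero.

Form $l$ independent blocks of size $m$. Block $j$ has covariance $(1-\tau_0)ee^\top+\tau_0I$ and mean $jH\mathbf 1+\theta_je$, where $H$ is large. The remaining features are independent, with mean zero and variances summing to at most $\tau_0$. All these parameters lie in $\Theta(\tau,\kappa,K)$. Give the $\theta_j$ independent $N(0,M)$ priors.

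In block $j$ the statistic $e^\top z/m$ is sufficient for $\theta_j$. It is $N(\theta_j,v)$ with $1-\tau_0\le v\le1$. Every estimator therefore has Bayes risk at least
$$lm\,\frac{Mv}{M+v}\ge lm\Big(1-\tau_0-\frac1M\Big).$$

Next we bound the oracle's risk. Within a block, let $a_i=1$ for the larger half of the $z_i$ and $a_i=-1$ for the rest. This vector maximizes $a^\top z$ among sign vectors with sum zero. Hence
$$a^\top\epsilon\ge|e^\top z|-m|\theta_j|\ge|e^\top\epsilon|-2m|\theta_j|.$$
If $\tau_0\le\frac12$ and $|\theta_j|\le\frac18$, this gives $\mathrm E\,a^\top\epsilon\ge m(\pi^{-1/2}-\frac14)\ge0.3m$. Subtracting $0.3a$ then lowers the block's risk by at least $0.09m$.

As $H\to\infty$, the blocks occupy predetermined ranks with probability tending to one. So in the limit this correction is available to the rank oracle. Put $\pi_M=\mathrm P(|\theta_j|\le\frac18)$. By dominated convergence, the lower limit of the prior-averaged regret is at least
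$$lm\Big(0.09\,\pi_M-\tau_0-\frac1M\Big)-\tau_0 .$$
Since $\pi_M$ is of order $M^{-1/2}$, we can fix $M$ with $1/M\le0.03\pi_M$. With $\tau_0=0.01\pi_M$, the bound is at least $0.04\,\pi_M\,lm$.

*(b)* Compare two models. In the first, $\mu=0$ and $\Sigma=I$. Here $R_{\rm rank}=\sum_k\operatorname{var}z_{(k)}=o(p)$, because the empirical quantile function converges in mean square. In the second, $\Sigma=I/p$ and the $\mu_i$ are independent $N(0,1-1/p)$. Here $R_{\rm rank}\le1$.

In both models $z\sim N(0,I)$. In the second, the event $E=\{\max_i|\mu_i|\le2\sqrt{\log p}\}$ has probability tending to one, and it places the parameter in $\Theta(1,1,K)$. Let $\varrho$ be the worst-case regret. Taking expectations in the second model,
$$2\varrho+o(p)\ge\mathrm E\big[\|\check\mu\|^2+\|\check\mu-\mu\|^21_E\big]\ge\tfrac12\mathrm E\big[\|\mu\|^21_E\big]=\big(\tfrac12-o(1)\big)p.\qquad∎$$

### 5.6 Proof of Theorem 3.1

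Let $\nu=n-1$. Constants may now depend on $n$. After a rotation and rescaling of the replicates, the data for feature $i$ are $(z_i,y_i)\sim N((\mu_i,0),\sigma_i^2I_n)$, with $y_i\in\mathbb R^\nu$ and $s_i=\|y_i\|$.

**Lower bound.** Let $\delta=(a/p)^{1/n}$ for a small constant $a$. Put $\lambda=p\delta^\nu=a^{\nu/n}p^{1/n}$. Draw the pairs $(\mu_i,\sigma_i)$ independently as follows. With probability $\delta^\nu$ a feature is *precise*, with $\sigma_i=\delta$ and $\mu_i$ uniform on $[1,2]$. Otherwise $(\mu_i,\sigma_i)=(0,1)$.

The strip $\{\frac54\le z\le\frac74,\ \|y\|\le\delta\}$ has volume of order $\delta^\nu$. On it, both weighted components of the marginal density are bounded below by a constant. Any estimate is at distance at least $\frac12$ either from $0$ or from all of $[1,2]$. The features are independent under the prior, so every estimator has Bayes risk at least $c_1\lambda$, where $c_1$ does not depend on $a$.

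The oracle may use the following rule. It estimates the mean by $z$ if $(z,y)$ is within $M\delta$ of $(\mu_j,0)$ for some precise $j$, and by zero otherwise. This rule depends on $y$ only through $s$.

Take $p$ large enough that $M\delta\le1$. A precise feature then has risk at most $\delta^2+4\mathrm P(\chi_n>M)$. Any other feature has loss at most $9$ in the union of these balls, and loss zero outside it. The prior mean of $R_{\rm EB}$ is therefore at most
$$\lambda\big\{\delta^2+4\mathrm P(\chi_n>M)\big\}+Cp\lambda(M\delta)^n=\lambda\big\{\delta^2+4\mathrm P(\chi_n>M)+CM^na\big\}.$$
Choose $M$ large and then $a$ small. For large $p$ this is below $c_1\lambda/2$, which proves the lower bound.

**Upper bound: the estimator.** Define levels and cells as before, with $\tau=1$, with $s_i$ in place of $|y_i|$, and with $c_0$ small in terms of $n$. A *box* of level $r$ is a product $A=I\times J$. Here $I$ is a cell of level $r$ meeting $[-B,B+2]$, and $J$ is one of $\lceil1/h\rceil$ equal subintervals of $[r,2r)$. There are $\lesssim1/r$ boxes at level $r$.

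Put $\eta=p^{-1/n}$ and $b_A=\min(1,\sqrt{r/\eta})$. If $b_A<\sigma_i$, then $r<\eta\sigma_i^2$, so $(z_i,s_i)\in A$ forces $s_i<2\eta\sigma_i$. Writing $\pi_{iA}=\mathrm P((z_i,s_i)\in A)$, we have
$$\sum_Ab_A^2\lesssim\eta^{-1},\qquad\sum_A\ \sum_{i:\,\sigma_i>b_A}\sigma_i^2\pi_{iA}\le Cp\eta^\nu=C\eta^{-1}.\tag{10}$$

Let $\mathcal H$ consist of the functions $g(x,s)$ that vanish off the boxes and, on each box $A$, are polynomials of degree below $L$ in each variable with $|g|\le4Bb_A$. Define
$$Tg(x,s)=s^{2-\nu}\int_0^sv^{\nu-1}g(x,v)\,dv .$$
Then $|Tg|\le s^2\|g\|_\infty$. Fubini's theorem gives the usual chi-square identity $\mathrm E\,Tg(x,s_i)=\sigma_i^2\,\mathrm E\,g(x,s_i)$. Choose $\hat g\in\mathcal H$ to minimize
$$\sum_{i\text{ active}}\Big\{g(z_i,s_i)^2-2\,\partial_{I_i}[Tg(\cdot,s_i)](z_i)\Big\},$$
and report $\hat\mu_i=z_i-\hat g(z_i,s_i)$. As in (3), for each $g\in\mathcal H$,
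$$\|\hat\mu-\mu\|^2\le\sum_i\big(\epsilon_i-g(z_i,s_i)\big)^2+\sup_{u\in2\mathcal H}\Big\{2\Delta(u)-\sum_iu(z_i,s_i)^2\Big\},\tag{11}$$
where now
$$\Delta(u)=\sum_{i\text{ active}}\big\{\partial_{I_i}[Tu(\cdot,s_i)](z_i)-\epsilon_iu(z_i,s_i)\big\}.$$

Write $i\approx A$ if $r\le B\sigma_i$ and $\operatorname{dist}(\mu_i,I)\le2B\sigma_i$. In that case, map $A$ onto $[-1,1]^2$ and divide the density $\varphi_i$ of $(z_i,s_i)$ by its value at the center. The logarithm of this ratio is $O(c_0)$ on the complex polydisc of radius $10$. For small $c_0$, the ratio is therefore within $\frac14$ of one there.

**Upper bound: approximation.** On a box $A$ let
$$g^\circ(x,s)=\frac{\sum(x-\mu_i)\varphi_i(x,s)}{\sum\varphi_i(x,s)},$$
where both sums run over $i\approx A$ with $\sigma_i\le b_A$. Set $g^\circ=0$ if there is no such $i$. This function minimizes the total expected loss of those features on $A$, so it does at least as well for them as the oracle.

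The function $g^\circ$ is bounded by $3Bb_A$ on $A$. It is analytic and $O(Bb_A)$ on the polydisc. Its Taylor polynomials therefore define some $g\in\mathcal H$ within $CB2^{-L}$ of $g^\circ$.

The remaining losses are of three kinds. Features with $|\epsilon_i|>B\sigma_i$ or $s_i>B\sigma_i$ contribute $\tilde O(1)$ in expectation. So do features below the lowest level. Features landing in a box with $b_A<\sigma_i$ contribute $\tilde O(\eta^{-1})$, by (10). Thus the first term on the right of (11) has expectation at most $R_{\rm EB}+\tilde O(\eta^{-1})$.

**Upper bound: estimation.** As in Lemma 5.2, at a cost of $\tilde O(1)$ we keep only the terms of $\Delta$ with $i\sim I_i$. Expand $u$ in the orthonormal product Legendre bases $P_{A,\alpha}$, and write the retained sum as $\sum_{A,\alpha}u_{A,\alpha}W_{A,\alpha}$.

Given $s_i$ at a level at most $B\sigma_i$, Lemma 5.1(iv) shows that the $i$-th term has expectation
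$$\int f_i'(x)\big\{\sigma_i^2u(x,s_i)-Tu(x,s_i)\big\}\,dx+\tilde O(p^{-2}).$$
The integral has mean zero over $s_i$. It vanishes when $s_i$ is below the lowest level, and the event $s_i>B\sigma_i$ contributes $\tilde O(p^{-2})$. So the analogue of (5) holds.

We next bound the variance of $W_{A,\alpha}$ for a box $A=I\times J$ of level $r$. Only features with $i\approx A$ contribute. The term $\epsilon_iP_{A,\alpha}(z_i,s_i)$ has second moment $\lesssim\sigma_i^2\pi_{iA}$.

The term involving $T$ vanishes unless $s_i\ge\inf J$ and $I_i=I'$ for a cell $I'\supseteq I$, of level $r'\ge r$. In that case $TP_{A,\alpha}(\cdot,s_i)$ is supported on $I$ and is $\tilde O(r'^{\,2-\nu}r^\nu)$. By the definition of $\partial_{I'}$, the term is
$$\tilde O\big(r'^{\,2-\nu}r^\nu\,|I|/|I'|^2\big)=\tilde O\big(r^n/r'^{\,\nu}\big).$$
This case has probability $\lesssim(r'/r)^n\pi_{iA}$, because $f_i$ is nearly constant on $I'$, and $e^{-s^2/(2\sigma_i^2)}$ is decreasing and nearly constant on $J$. Each level $r'$ thus adds
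$$\lesssim r^nr'^{\,2-n}\pi_{iA}\le r^2\pi_{iA}\lesssim\sigma_i^2\pi_{iA}$$
to the second moment. By independence,
$$\operatorname{var}W_{A,\alpha}\lesssim\sum_{i\approx A}\sigma_i^2\pi_{iA}.$$

Let $n_A=\sum_{i\approx A}\pi_{iA}$, and let $\|u\|_A^2$ be the average of $u^2$ over $A$. Apply the Gram matrix argument of Step 2, with $L^2\times L^2$ matrices, to the boxes with $n_A\ge CL^9$. On every other box, $(1+n_A)\|u\|_A^2\lesssim b_A^2$. Hence, outside a negligible event, all $u\in2\mathcal H$ satisfy
$$\sum_A(1+n_A)\|u\|_A^2\le C\sum_iu(z_i,s_i)^2+\tilde O(\eta^{-1}).$$
As in Step 4, the supremum in (11) then contributes
$$\lesssim\eta^{-1}+\sum_A\frac{\sum_{i\approx A}\sigma_i^2\pi_{iA}}{1+n_A}\le\eta^{-1}+\sum_Ab_A^2+\sum_A\ \sum_{i:\,\sigma_i>b_A}\sigma_i^2\pi_{iA}$$
to the risk. By (10) this is $\tilde O(p^{1/n})$, which completes the proof. ∎
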